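# The Worst-Case Rate Exponent of Chaotic Subspace Correction Is Linear in the Number of Subspaces

Claude

*Autonomous unpublished manuscript*

## 1 Preface

In this paper, we study how far the convergence estimate for chaotic subspace correction can be improved. Huang [6] proved that an iteration section visiting all $m$ subspaces, in any order and with any repetitions, reduces the error by the factor $1-(1-\sigma)^{m-1}$. The exponent $m-1$ also occurs in the later estimates of Güntürk and Thao [4], as stated by Bauschke and Tung [1, Corollary 3.6].

Call a decomposition $\kappa$-stable if every subfamily splits its own sum with stability constant $\kappa$. With exact solvers, those estimates then give the factor $1-(Cm\kappa)^{-(m-1)}$. A sweep without repetitions has the much better factor $1-1/(2m^2\kappa)$. The question is whether repetitions can really raise the power of $\kappa$ in proportion to $m$.

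We first show that the exponent can be lowered to $m/2$ for $\kappa$-stable decompositions (Theorem 3.1). Our main result is that it cannot be lowered to $o(m)$. There are absolute constants $c,a,m_0>0$ such that, for all $m\ge m_0$ and $\kappa\ge m^a$, some $\kappa$-stable decomposition has a section of exact solves with spectral radius at least
$$1-\kappa^{-cm}$$
(Theorem 6.4). In this range, with exact solvers, the worst-case number of sections needed to halve the error is therefore $\kappa^{\Theta(m)}$, although $O(m^2\kappa)$ sweeps always suffice. The examples are abstract decompositions and give no lower bound for the S-CR method of [6].

The closest earlier constructions are those of Paszkiewicz [10], Kopecká and Müller [8], and Kopecká and Paszkiewicz [9]; see also [7]. They turn a vector almost without loss by a fixed number of projections, but give no polynomial bound on the angles or on the length of the product. From them we borrow the use of many nearby subspaces and of small tilts into new directions. We add two ingredients. One is a way of turning a vector in which all parameters are polynomial (Section 4). The other is a way of coupling such devices so that their gains multiply while their stability constants do not (Section 6).

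## 2 Description of the Algorithm

All spaces are finite dimensional, all projections are orthogonal, and $C$ denotes absolute constants. We use the framework of [6], [11]. Let $A$ be SPD on $V=\sum_{i=1}^mV_i$, and let norms, adjoints and projections refer to the energy inner product. For $S\subset\{1,\dots,m\}$, let $P_S$ project onto $V_S=\sum_{i\in S}V_i$.

A correction in $V_i$ multiplies the error by $I-T_i$, where $T_i=R_iA_iP_i$, $A_i$ is the local operator and $R_i$ is an SPD local solver. We assume that all eigenvalues of $R_iA_i$ lie in $[\omega_1,\omega]\subset(0,2)$. Then
$$\|x\|^2-\|(I-T_i)x\|^2\ge\omega_1(2-\omega)\|P_ix\|^2,\qquad \|T_ix\|\le2\|P_ix\|.\tag{2.1}$$
For exact solvers, $T_i=P_i$. A *section* is a product of the operators $I-T_i$ in which every index occurs. It is a *sweep* if every index occurs once.

The decomposition is *$\kappa$-stable*, where $\kappa\ge1$, if
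$$\|P_Sx\|^2\le\kappa\sum_{i\in S}\|P_ix\|^2\qquad\text{for all }x\text{ and }S.\tag{2.2}$$
This is a quantitative form of the innate regularity assumed in [1], [4].

The estimate of [6] uses constants $C_{M_1M_2}$, with $M_1=V_l$ and $M_2=V_S$, such that every $v\in M_1+M_2$ splits as $v_1+v_2$ with $v_i\in M_i$ and $\|v_1\|^2+\|v_2\|^2\le C_{M_1M_2}^2\|v\|^2$. By (2.2), $P_l+P_S\ge(m\kappa)^{-1}$ on $M_1+M_2$, so we may take $C_{M_1M_2}^2=m\kappa$. For exact solvers this gives $1-\sigma\ge1/(18m\kappa)$.

For comparison, let $T$ be a sweep of exact solves, and let $d_1,\dots,d_m$ be its corrections starting from $x$. Then $\|P_ix\|\le\sum\|d_t\|$ and $\sum\|d_t\|^2=\|x\|^2-\|Tx\|^2$. Hence (2.2) gives
$$\|T\|^2\le1-\frac1{m^2\kappa}.\tag{2.3}$$

## 3 Abstract Results

**Theorem 3.1** *For a $\kappa$-stable decomposition with $m\ge2$, every section $T$ satisfies*
$$\|T\|^2\le1-\omega_1(2-\omega)\,(2^{10}m\kappa)^{-m/2}.$$

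Proof. For a run $x_t=(I-T_{i_t})x_{t-1}$, $1\le t\le K$, put $R^2=\sum_t\|P_{i_t}x_{t-1}\|^2$. If its indices lie in $S$, then $x_K-x_0\in V_S$ and $\|P_Sx_t\|$ does not increase. Thus
$$\|x_K-x_0\|\le2\|P_Sx_0\|.\tag{3.1}$$
Let $g_k$ be the best constant in $\|x_K-x_0\|\le g_kR$ for runs with at most $k$ different indices. By (3.1), $g_1\le2$.

Put $n=\lceil\sqrt{m\kappa}\,\rceil$. Call a run with index set $S$, $|S|=k$, minimal if its last index has not occurred earlier. For such a run, $\|P_ix_0\|\le(g_{k-1}+1)R$ for every $i\in S$. With $b=(g_{k-1}+2)R$, we obtain
$$\|x_K-x_0\|\le b,\qquad\|P_Sx_0\|\le nb.\tag{3.2}$$

Cut any run with index set $S$ into minimal runs with this index set and a remainder with fewer indices. Let $b_1,b_2,\dots$ be the values of $b$ for the pieces. If there are at most $n$ pieces, the displacement is at most $\sum b_j$. Otherwise choose the smallest $b_j$ with $j\le n$. By (3.1) and (3.2), the whole displacement from the start of that piece onward is at most $2nb_j$.

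In both cases the total displacement is at most $3\sum_{j\le n}b_j$. Hence $g_k+2\le4\sqrt n\,(g_{k-1}+2)$.

A section begins with a minimal run containing all indices. For that run, (3.2) gives
$$\|x_0\|^2\le16n^2(16n)^{m-2}R^2\le(32\sqrt{m\kappa})^mR^2.$$
The theorem follows from (2.1).

The exponent cannot be halved in terms of the constants $C_{M_1M_2}$ alone.

**Proposition 3.2** *For $m\ge2$ and $0<q<1$, there is a decomposition with all $C_{M_1M_2}^2\le5/q$ for which every sweep of exact solves has spectral radius at least $1-mq^{m-1}$.*

Proof. Let $\xi_1,\dots,\xi_m\in\{0,1\}$ be independent, each equal to $0$ with probability $q$. Let $V$ consist of the functions of $\xi$ vanishing at $\xi=0$, with covariance as inner product. Let $V_i$ consist of those vanishing on $\{\xi_i=0\}$.

For $l\notin S$ and $v\in V_l+V_S$, let $v_1$ equal $v$ on the event $\{\xi_i=0,\ i\in S\}$ and vanish elsewhere. Then $v_1\in V_l$ and $v-v_1\in V_S$. Conditionally on this event, $v$ vanishes with probability at least $q$. Hence $\operatorname{Var}v\ge q\,\mathbb Ev_1^2\ge q\operatorname{Var}v_1$, which gives the constant $5/q$.

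The operator $I-P_i$ replaces the values on $\{\xi_i=1\}$ by the mean over $\{\xi_i=0\}$. Its matrix is nonnegative with row sums at least $1-q^{m-1}$, and the claim follows.

In this example the sweeps themselves are slow. In the rest of the paper (2.3) holds, and the additional powers of $\kappa$ come from the order of the corrections.

## 4 Turning a Vector with Few Projections

In this section spaces are complex, except in the statement of Lemma 4.3. For a projection $P$, put $U_P=I+(i-1)P$. This operator is unitary, and $U_P^2=I-2P$.

An *orbit* is a sequence of consecutive steps $x\to U_Px$. The projection $P$ is taken from a finite list of *labels*, in which a projection may appear more than once. Each step is assigned a *size* $\Delta\ge\|Px\|$, and the *cost* of the orbit is $\sum\Delta^2$. A similar cost is used for quantum algorithms in [2], and the planar computation in Lemma 4.2 is a variant of Grover's [3].

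**Lemma 4.1** *There are a unit vector $u\in\mathbb C^3$, labels $Q_0,\dots,Q_{k_0}$ with $Q_ju=0$ for $j\ge1$, and an orbit from $u$ to $iu$ with positive sizes and cost at most $1/32$.*

Proof. Two unit vectors with real inner product are exchanged by the reflection along their difference. If their distance is $d$, this takes two steps of total cost $d^2/2$. If they have the same *height*, meaning the same $u$-coordinate, then the label annihilates $u$. We may introduce a new label for each such reflection.

Let $u,e,f$ be the standard basis. Let $Q_0$ project onto $\nu=u\sin\alpha-e\cos\alpha$, where $\alpha>0$ is small. Put $h_0=\cos2\alpha$ and $s=h_0/(2n\sin\alpha)$. For $0\le h\le h_0$, let $p(h)$ be the real unit vector with height $h$, $\nu$-coordinate $s$ and positive $f$-coordinate. Since $h_0<\cos\alpha$, this vector exists for large $n$ and is Lipschitz in $h$, uniformly in $n$.

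Reflect $u$ along $\nu$, and then pass at constant height to $p(h_0)$. This costs $O(\alpha^2)$. Reflection of $p(h)$ along $\nu$ moves it by $2s$ and lowers its height by $h_0/n$. From there, pass at constant height to $p(h-h_0/n)$. After $n$ rounds, of total cost $O_\alpha(1/n)$, we reach $v=p(0)\perp u$.

Choose a real unit vector $v'\perp u,v$. Follow the quarter circles $v\to v'\to iv$ in $n$ reflections each, at cost $O(1/n)$. Finally, apply the reflections that led from $u$ to $v$ in reverse order. They carry $iv$ to $iu$. Choose first $\alpha$ small and then $n$ large.

Fix this orbit $(h_t)$, and let $c_0>0$ be its smallest size. We can now *refine* any orbit in a space $X$. Identify $X$ with $X\otimes u\subset X\otimes\mathbb C^3$. Every old label $P$ now stands for $P\otimes Q_0$, and we create the $k_0$ new labels $I\otimes Q_j$, $j\ge1$. Replace a step $x\to U_Px$ of size $\Delta$ by the orbit
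$$(x-Px)\otimes u+Px\otimes h_t,$$
with the sizes of Lemma 4.1 multiplied by $\Delta$.

The cost falls by a factor of at least 32. The new sizes lie in $[c_0\Delta,\Delta]$, the replacement stays within $2\Delta$ of $x$, and the new labels annihilate $X$.

Each refinement adds labels, and the next lemma lets us reduce their number again. Call $\eta>0$ *admissible* if $\eta^2=\sin(\pi/2d)$ for an odd integer $d$. Every interval $[t/3,t]$ with $0<t\le1$ contains an admissible number.

**Lemma 4.2** *Let $P_{ab}$, $1\le a,b\le p$, be projections in $X$, and put $|y|^2=\max_a\sum_b\|P_{ab}y\|^2$. Let $\eta\le1/3$ be admissible with $p\eta^2\le1$. There are $3p$ labels in $X^{p+1}\supset X$ with the following properties.*

*(i) Each of these labels $Q$ satisfies $\|Qy\|\le\sqrt2\,\eta|y|$ for $y\in X$.*

*(ii) Every step $x\to x'=U_{P_{ab}}x$ can be replaced by an orbit with these labels. It has $2d$ steps of size $3\eta\|P_{ab}x\|$ and four steps of size $s=\eta\max(|x|,|x'|)$. It stays within $2\|P_{ab}x\|+2s$ of $x$.*

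Proof. Define isometries
$$\iota_ay=\Big(\big(I-\eta^2\textstyle\sum_bP_{ab}\big)^{1/2}y,\ \eta P_{a1}y,\dots,\eta P_{ap}y\Big).$$
They satisfy $\|y-\iota_ay\|^2\le2\eta^2|y|^2$. Let $Z_b$ project onto the $b$th added copy of $X$, let $G_a$ project onto $(\iota_aX)^\perp$, and let $G'_a$ project onto $\{y-\iota_ay:y\in X\}$.

The last space is orthogonal to all vectors $y+\iota_ay$. Hence $G'_ay=(y-\iota_ay)/2$, and $U_{G'_a}^2$ exchanges $y$ and $\iota_ay$. Together with $Z_by=0$ and $\|G_ay\|\le\|y-\iota_ay\|$, this proves (i).

For (ii), put $\Phi=U_{Z_b}U_{G_a}$ and apply $U_{G'_a}^2\Phi^dU_{G'_a}^2$. Both $Z_b$ and $G_a$ annihilate $\iota_a(x-P_{ab}x)$. For a unit vector $v$ in the range of $P_{ab}$, let $g=\iota_av$, and let $e$ be $v$ placed in the $b$th added copy. Then
$$Z_be=e,\quad Z_bg=\eta e,\quad G_ag=0,\quad G_ae=e-\eta g.$$
On the plane spanned by $g$ and $e$, the operator $\Phi$ therefore has determinant $-1$ and trace $2i\eta^2$. Its eigenvalues are $e^{i\phi}$ and $-e^{-i\phi}$, where $\phi=\pi/2d$. As $d$ is odd, $\Phi^d=iI$ on this plane, so the orbit ends at $x'$.

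We have $\|\Phi g-g\|=\sqrt2\eta$ and $|1+e^{-i\phi}|\ge\sqrt2$. Thus the component of $g$ along the second eigenvector has norm at most $\eta$, and $\|\Phi^kg-e^{ik\phi}g\|\le2\eta$ for all $k$. It follows that $\|G_a\Phi^kg\|\le2\eta$ and $\|Z_b\Phi^kg\|\le3\eta$, which gives the sizes. During these $2d$ steps only the part $\iota_aP_{ab}x$ moves, which gives the distance bound.

We call this replacement of the labels $P_{ab}$ a *merge*. All other labels are extended by zero, and their steps are unchanged.

A merge is *safe* if $s\le\Delta$ for every replaced step, where $\Delta$ is the size of that step. In that case we assign the sizes $3\eta\Delta$ and $\Delta$ to the two kinds of new steps. The replacement then stays within $4\Delta$ of $x$, and the cost grows by a factor of at most $4+18d\eta^2\le33$.

**Lemma 4.3** *There are absolute constants $M,b_0$ with the following property. For every $\rho\ge2$ there are a real space $H$, a unit vector $u$, projections $Q_1,\dots,Q_M$ with $\|Q_ju\|\le1/2$, a number $\delta>0$ and unit vectors $u=h_0,\dots,h_N=-u$ such that*
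$$N\delta^2\le1/\rho,\qquad\delta\ge\rho^{-b_0}.$$
*For each $t$ there is a $j$ with $h_t-h_{t-1}\in\operatorname{ran}Q_j$ and $\|Q_jh_{t-1}\|=\|Q_jh_t\|\le\delta$.*

Proof. We refine repeatedly, and we merge labels only after a delay. The delay prevents a step and its descendants from being merged too often.

*The schedule.* Fix $p\ge24$ with $3p\ge k_0$, and a large constant $\mu$ to be chosen below. For $k\ge1$, choose an admissible $\eta_k\in[\mu^{-8^k}/3,\ \mu^{-8^k}]$. Let $L\ge8$ be a power of 8. Start from the orbit $1\to i\to-1$ in $\mathbb C$, with one label and both sizes equal to 1. Refine at each of the times $1,\dots,L$.

To each interval
$$J=\{r8^k+1,\dots,(r+1)8^k\}\subset\{1,\dots,L\},$$
said to have rank $k$, we attach a group of at most $3p$ labels. For $k=0$, the group consists of the labels created by that refinement. For $k\ge1$, it is created at time $(r+9)8^k$ by merging the groups of the eight subintervals of rank $k-1$, with parameter $\eta_k$. These are at most $24p\le p^2$ labels, and we pad the list with zeros. At any one time, the refinement, if there is one, precedes the merges. The process ends at time $9L$ with $3p+1$ labels.

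The labels entering a merge of rank $k$ were created at least $7\cdot8^k$ time units earlier. Follow one line of descent of steps, and say that it *meets* a merge if its current step is replaced in that merge. After meeting a merge, the line carries only labels created at that time or later. Therefore, in any time interval of length $\Theta$, the merges met by the line, apart from the first, satisfy
$$\sum8^{\rm rank}\le\Theta/7.\tag{4.1}$$

*All merges are safe.* We argue in order of execution. Consider the merge for $J$, of rank $k$, and a step $x\to x'$ of size $\Delta$ that it replaces. Let $X^*$ be the space just before the refinement at time $r8^k+1$. Let $\Delta^*$ be the size of the ancestor of our step at that moment.

Tracing the label backward, we reach a time $l\in J$ at which the line received a label newly created by a refinement. Since then it has met only the merges of the intervals of ranks $1,\dots,k-1$ containing $l$. For these, $\sum8^{\rm rank}\le8^k/7$.

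None of the times $r8^k+1,\dots,l-1$ is divisible by $8^k$. The merges met at those times therefore have rank less than $k$. By (4.1), they contribute at most $8^{k-1}+8^k/7$. The two contributions total less than $8^k/2$.

At most $9\cdot8^k$ refinements have occurred since the ancestor. A merge of rank $j$ multiplies a size by at least $\mu^{-8^j}$. Thus
$$\Delta\ge c_0^{9\cdot8^k}\mu^{-8^k/2}\Delta^*.$$

The line has undergone at most $10\cdot8^k$ replacements since the ancestor, and its sizes never increase. So $x$ and $x'$ lie within $40\cdot8^k\Delta^*$ of $X^*$. Every label now being merged annihilates $X^*$, by the definition of refinement and Lemma 4.2(i). Hence
$$\frac s\Delta\le40\sqrt p\;8^k\big(c_0^9\mu^{1/2}\big)^{-8^k}.$$
For a large absolute constant $\mu$, this is at most 1 for all $k\ge1$, and every $\eta_k$ satisfies the hypotheses of Lemma 4.2.

*Equalizing the sizes.* There are fewer than $L/7$ merges, so the final cost is at most $2\cdot32^{-L}33^{L/7}\le2\cdot16^{-L}$. By (4.1), a complete line of descent has $\sum8^{\rm rank}\le L+9L/7\le3L$. All sizes therefore lie in $[\delta,1]$, where
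$$\delta=(c_0\mu^{-3})^L.$$

Round every size up to a power of $2^{-L}$. The cost is now at most $2\cdot4^{-L}$, and the number of different sizes is bounded by an absolute constant. Split each label into copies, one for each size $\Delta$.

Apply Lemma 4.2 to each copy in turn, with $p=1$ and an admissible $\eta\in[\delta/9\Delta,\ \delta/3\Delta]$. Here $s\le\eta\Delta$. A step of size $\Delta$ thus becomes at most $C\Delta^2/\delta^2$ steps of size at most $\delta$.

The number of labels is still bounded, and $N\delta^2\le C4^{-L}$. By Lemma 4.2(i), every final label satisfies $\|Qu\|\le\sqrt2/3<1/2$, where $u$ is the initial vector. Take the least permitted $L$ with $C4^{-L}\le1/\rho$. Then $L=O(\log\rho)$, which gives the bound on $\delta$. Finally, regard the space as real.

## 5 Transfers between Prescribed Vectors

From now on all spaces are real. We are given a space $E$ and a finite list of pairs $(z,z')$ in $E$. When discussing one pair, we call a vector of a larger space *aligned* if its $E$-component lies in $\operatorname{span}\{z,z'\}$.

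**Lemma 5.1** *Let there be at most $2^\ell$ pairs, $\ell\ge1$, with $\|z\|=\|z'\|\le1$.*

*(i) There are four symmetric orthogonal operators on a space containing $E$ such that each $z$ is carried to its $z'$, through aligned vectors, by a product of $2\ell+1$ of them.*

*(ii) Let $N,\delta$ be as in Lemma 4.3. There are $4M$ projections on a space $X\supset E$ such that each pair is joined by a path of constant norm with $(2\ell+1)N$ steps. For each step $x\to x'$, one of the projections $Q$ satisfies $x'-x\in\operatorname{ran}Q$ and $\|Qx\|,\|Qx'\|\le\delta$, and the vectors $x,x',Qx,Qx'$ are aligned. For each $Q$, every $v\in E$ is the $E$-component of some $w\in\ker Q$ with $\|w\|\le\sqrt2\|v\|$.*

Proof. Place a copy of $E$ at each vertex of a binary tree of depth $\ell$, with the original at the root. Colour the edges properly with three colours. Each colour defines the operator exchanging the copies at the ends of its edges. Assign a leaf to each pair. The fourth operator acts at that leaf as a reflection exchanging $z$ and $z'$, and as the identity at unassigned vertices. Descending to the leaf, reflecting and returning proves (i).

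Write the four operators as $I-2P$. Take the tensor product with the space $H$ of Lemma 4.3, identify $x$ with $x\otimes u$, and use the projections $P\otimes Q_j$. Replace each passage $x\to x-2Px$ by the path $(x-Px)\otimes u+Px\otimes h_t$. The projected vectors are $Px\otimes Q_jh_t$, so the bounds and the alignment follow. For the last assertion take $w=v\otimes(u-Q_ju)/(1-\|Q_ju\|^2)$.

Call a family of subspaces $W_j$ of a space containing $E$ *$\tau$-separated over $E$* if it has the following two properties.

(a) For each $j$, every $v\in E$ is the $E$-component of some $w\in W_j$ with $\|w\|\le2\|v\|$.

(b) Any two distinct indices can be named $i,j$ so that some projection $\Pi$ annihilates $E$ and $W_i$ and satisfies $\|\Pi w\|\ge\frac\tau2\|w\|$ on $W_j$.

We obtain such families by *tilting*. Let $0<\tau\le1$, and start with subspaces of $X\supset E$ satisfying (a) with $\sqrt2$ in place of 2. List each of them twice, once with *type* 0 and once with type 1, and call the resulting list $W_1^0,\dots,W_k^0$. In $X^{k+1}\supset X$, put
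$$W_j=\{(w,0,\dots,0,\tau w,0,\dots,0):w\in W_j^0\},$$
with $\tau w$ in the $j$th added copy.

This family is $\tau$-separated, with $\Pi$ the projection onto that copy. It remains so if we adjoin $E$ itself, which is then allowed as either type. The projection of $(x,h_1,\dots,h_k)$ onto $W_j$ is given by
$$w=(1+\tau^2)^{-1}P_{W_j^0}(x+\tau h_j).\tag{5.1}$$
For a separated family, $Q_j$ will denote the projection onto $W_j^\perp$.

**Lemma 5.2** *Let $N,\delta$ be as in Lemma 4.3. Let there be at most $2^\ell$ pairs, $\ell\ge1$, with $0<\|z'\|\le\|z\|\le1$ and $\|z\|-\|z'\|\le\delta^2$. There is a $\delta$-separated family over $E$ with $8M+4$ members such that, for either type, each pair is joined by a path of $N_1=(2\ell+1)N+2$ steps with the following properties.*

*For each step $\xi\to\xi'$ there is a $j$ of that type with*
$$\xi'-\xi\in W_j^\perp,\qquad\|Q_j\xi\|,\|Q_j\xi'\|\le2\delta,$$
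*and $\xi,\xi',Q_j\xi,Q_j\xi'$ are aligned. All points of the path satisfy $\|z'\|^2\le\|\xi\|^2\le\|z\|^2+\delta^2$.*

Proof. Join $z$ to $z''=\|z\|z'/\|z'\|$ by Lemma 5.1(ii). Take the kernels of its projections together with two copies of $X$, and tilt with $\tau=\delta$. The steps remain orthogonal to the corresponding subspaces, and the distances to these subspaces grow by at most $\delta$.

Let $W_1,W_2$ be the two tilted copies of $X$ of the required type. Append the steps
$$z''\ \to\ z'+\big((z''-z')/\delta\ \text{ in the added copy belonging to }W_1\big)\ \to\ z'.$$
They are orthogonal to $W_1$ and $W_2$, respectively. The added vector has norm at most $\delta$, which gives the stated bounds. Alignment follows throughout from (5.1).

The steps of Lemma 5.2 are not projections. The next lemma uses true projections, at the price of a small loss of norm.

**Lemma 5.3** *Let $n$ be an integer with $2\le n\le1/\lambda$. Let there be at most $\lambda^{-n}$ pairs with $z\ne0$ and $\|z'\|\le(1-\lambda)\|z\|$. There is a $\tau$-separated family over $E$, with $\tau\ge\lambda^C$ and at most $Cn$ members, with the following property. For either type, each $z$ is mapped to its $z'$, through aligned vectors, by a product of projections onto members of that type.*

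Proof. Normalize each pair so that $\|z\|=1$. Put $\ell=\lceil n\log_2(1/\lambda)\rceil\le\lambda^{-2}$. Take $N,\delta$ from Lemma 4.3 with $\rho=\lambda^{-11}$, and put
$$N'=(2\ell+1)N,\qquad\eta=3\delta/\lambda,\qquad\ell'=\lceil\log_2(2^\ell N')\rceil.$$
Then $N'\le\lambda^{-C}$, $N'\eta^2\le27\lambda^7\le\lambda/2$ and $\ell'\le Cn\log(1/\lambda)$. Since $\cos^{2k}(\pi/2k)\ge e^{-3/k}$ for $k\ge2$, there is an integer $2\le k\le Cn$ with
$$\chi=\cos^{2k(2\ell'+1)}(\pi/2k)\ge\lambda.$$
Put $N''=N'(2k(2\ell'+1)+3)$, $\tau^2=\lambda/(2N'')$ and
$$\theta=(1+\eta^2)^{-N'}(1+\tau^2)^{-N''}\ge1-\lambda.$$

Complete $z'/\theta$ to a unit vector $z''\in E\oplus\mathbb R$. Join $z$ to $z''$ by Lemma 5.1(ii), in a space $X\supset E\oplus\mathbb R$. For each step $x\to x'$, with projection $Q$, the vector $\chi^{-1}(2Qx'-Qx)$ has norm at most $\eta$. Complete it to a vector $r\in X\oplus\mathbb R$ of norm $\eta$.

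There are at most $2^{\ell'}$ pairs $(\eta x,r)$. Apply Lemma 5.1(i) to them, obtaining four operators $U$ on a space $R$.

Each $U$ can be performed by projections in $R\oplus R$. First project onto $\{(v\cos\phi,v\sin\phi):v\in R\}$ for $\phi=\pi/2k,\,2\pi/2k,\dots,\pi/2$. Then project onto $\{(Uv\cos\phi,v\sin\phi):v\in R\}$ for $\phi=(k-1)\pi/2k,\dots,0$. These $2k$ projections send $(v,0)$ to $\cos^{2k}(\pi/2k)(Uv,0)$.

Work in $X\oplus R\oplus R$. Starting from $(x,0,0)$, perform the following operations.

1. Project onto $\{(y,\eta y,0):y\in X\}$. This gives $(1+\eta^2)^{-1}(x,\eta x,0)$.
2. Keeping the first component fixed, use the projections above to replace $\eta x$ by $\chi r$.
3. Project onto $\{(y,Qy,0):y\in X\}$, and then onto $X\oplus0\oplus0$.

Since $x-Qx+\frac12\big(Qx+(2Qx'-Qx)\big)=x'$, the result is $(1+\eta^2)^{-1}(x',0,0)$.

The whole path takes $N''$ projections, drawn from $8k+4M+2$ subspaces, and consecutive indices are different. Each subspace satisfies (a) with constant $\sqrt2$. Tilt with parameter $\tau$ and adjoin $E$. By (5.1), each of the $N''$ projections acquires exactly the factor $(1+\tau^2)^{-1}$. The final $X$-component is $\theta z''$, and projection onto $E$ gives $z'$.

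## 6 The Slow Decomposition

We build a sequence of levels. Each level performs the moves of the preceding one by more numerous but much smaller moves. Only the last level uses true projections, and its loss per move is a fixed fraction of its own squared amplitude.

Fix $n\ge2$ and $\rho\ge C_0n^3$. Take $N,\delta$ from Lemma 4.3, and put
$$\lambda=\delta^2/4,\qquad\ell=\lceil n\log_2(1/\lambda)\rceil,\qquad N_1=(2\ell+1)N+2.$$
Since $\ell\le Cn\log\rho$, a large absolute constant $C_0$ ensures that
$$32N_1\delta^2\le160\ell/\rho\le\rho^{-1/2}.$$
For $0\le l\le n$, put $K_l=(2N_1)^l$ and $\zeta_l=(4\delta)^l$. Let $\varepsilon=K_n\zeta_n^2\delta^2/2$. Then $n\le1/\lambda$, $K_l\le\lambda^{-n}\le2^\ell$, and
$$5\varepsilon\le\rho^{-n/2},\qquad\varepsilon/K_l\le\zeta_l^2\delta^2/2,\tag{6.1}$$
with equality in the second relation when $l=n$.

*Spaces and constraints.* The ambient space will be $X_0\oplus\dots\oplus X_n$, where $X_l\supset E_l=F_l\oplus\mathbb Re_l$, $\|e_l\|=1$ and $F_0=0$. We write $x_l$ and $f_l$ for the $X_l$- and $F_l$-components of a vector $y$. On $X_l$, the operator of type 0 is $D=I$. The operator $D$ of type 1 equals $2I$ on $F_l$ and $I$ on its complement.

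Each $X_l$ will carry a separated family $(W_j)$ over $E_l$, with different indices for different levels. Let $D_j$ be the operator of the type of $j$. For $l<n$, let $F_{l+1}$ be the external direct sum of the spaces $W_j^\perp$ of level $l$, with inclusions $J_j$. For an index $j$ of level $l$, define
$$B_jy=\begin{cases}f_{l+1}-J_jQ_jD_j^{1/2}x_l,&l<n,\\ Q_jD_j^{1/2}x_n,&l=n,\end{cases}\qquad V_j=(\ker B_j)^\perp.\tag{6.2}$$
For the member $E_n$, both types give the same $B_j$. If $v\in W_j^\perp$, then $V_j$ contains $J_jv-D_j^{1/2}v$ when $l<n$, and $D_j^{1/2}v$ when $l=n$. The spaces $V_j$ of levels below $l$ lie in
$$Y_l=X_0\oplus\dots\oplus X_{l-1}\oplus E_l.$$

*Moves.* Fix a set $S$ of indices of levels below $l$, and an operator $D$ of either type on $E_l$. Call $z\in E_l$ *liftable* if $(I-P_S)Dz$ has $E_l$-component $z$. The liftable vectors form a subspace.

A *move of level $l$* is a passage $y\to y'$ in $Y_l$ such that, for some $S$ and $D$, the $E_l$-components $z,z'$ are liftable and
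$$y,y'\perp V_S,\qquad y'-y=(I-P_S)D(z'-z).$$
Given such a move and $x\in X_l$ with liftable $E_l$-component, put
$$y(x)=y+(I-P_S)D(x-z).$$
Then $y(x)\perp V_S$, its $X_l$-component is $x$, and $y(z)=y$, $y(z')=y'$. Moreover,
$$\|y(x)\|^2-\|y\|^2=2(z,D(x-z))+(x-z,D(x-z))=\|D^{1/2}x\|^2-\|D^{1/2}z\|^2.\tag{6.3}$$

**Lemma 6.1** *The families of levels $0,\dots,n-1$ can be chosen $\delta$-separated, with $8M+4$ members each, so that the following holds. For each $l\le n$ there are $K_l$ consecutive moves of level $l$, each lowering $\|y\|^2$ by exactly $\varepsilon/K_l$. All their $E_l$-components satisfy*
$$\zeta_l^2/8\le\|z\|^2\le\zeta_l^2/2.\tag{6.4}$$
*The $e_0$-coordinate starts at $\sqrt{1/2}$ and ends at $-\sqrt{1/2-\varepsilon}$.*

Proof. For $l=0$, take one move with $S=\emptyset$ and $D=I$. Suppose the moves of level $l<n$ are given, and write $\zeta=\zeta_l$. Associate with each move the pair
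$$\big(D^{1/2}z/\zeta,\ D^{1/2}z'/\zeta\big).\tag{6.5}$$
Its squared norms lie in $[1/8,1]$. By (6.1) and (6.3), they decrease by at most $\delta^2/2$, so the norms decrease by at most $\delta^2$. Lemma 5.2, applied to all these pairs, defines $X_l$ and the family of level $l$.

Fix one move $y\to y'$, with its $S$ and $D$. Take its path of the same type as $D$, and put $x=\zeta D^{-1/2}\xi$ for each point $\xi$ of the path. For a step $\xi\to\xi'$ with index $j$, put $v=\zeta Q_j\xi$ and $v'=\zeta Q_j\xi'$. By alignment, the vectors $x,x',D^{-1/2}v,D^{-1/2}v'$ have liftable $E_l$-components.

We replace this step by two passages. The first keeps $y(x)$ fixed and changes only the $E_{l+1}$-component, so that its $F_{l+1}$-part becomes $J_jv$. It is a move of level $l+1$, with the empty index set and type 0. The second is
$$y(x)+J_jv+se_{l+1}\ \to\ y(x')+J_jv'+s'e_{l+1}.\tag{6.6}$$
The very first state has $f_{l+1}=0$. The coefficients of $e_{l+1}$ are chosen below.

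We claim that (6.6) is a move with index set $S'=S\cup\{j\}$ and type 1. Both ends are orthogonal to $V_S$ and lie in $\ker B_j$. The same is true of
$$w=(I-P_S)D^{1/2}v+J_jv+se_{l+1},$$
because its $X_l$-component is $D^{-1/2}v$. Also $w-(2J_jv+se_{l+1})\in V_{S'}$. Hence
$$(I-P_{S'})(2J_jv+se_{l+1})=w,$$
so $J_jv+se_{l+1}$ is liftable. The same identity holds for $v',s'$. Subtracting the two identities and using $D^{1/2}(v'-v)=D(x'-x)$ proves the claim.

It remains to fix the norms. After $k$ of the $2N_1$ new moves replacing $y\to y'$, we prescribe the total squared norm
$$\|y\|^2+6\delta^2\zeta^2-k\varepsilon/K_{l+1},\qquad 0\le k\le2N_1.$$
These prescriptions agree where two old moves meet. By (6.3) and Lemma 5.2,
$$-\delta^2\zeta^2/2\le\|y(x)\|^2-\|y\|^2\le\delta^2\zeta^2.$$
The squared norm left for the $E_{l+1}$-component is therefore between $\frac92\delta^2\zeta^2$ and $\frac{13}2\delta^2\zeta^2$. Its $F_{l+1}$-part uses at most $4\delta^2\zeta^2$, so a positive coefficient of $e_{l+1}$ supplies the rest. Since $\zeta_{l+1}=4\delta\zeta$, (6.4) holds at level $l+1$. The first and last $Y_l$-components are unchanged.

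**Lemma 6.2** *The family of level $n$ can be chosen $\rho^{-C}$-separated, with at most $Cn$ members, so that every move of level $n$ in Lemma 6.1 is performed by a product of operators of the form $I-P_{S'}$.*

Proof. At level $n$, the squared norms in (6.5) are at most 1 and decrease by exactly $\delta^2/2=2\lambda$. Thus Lemma 5.3 applies to these pairs, and it defines $X_n$ and its family.

Fix a move, with its $S$ and $D$, and take the product of the same type as $D$. Let $\xi\to\xi'$ be one of its projections, onto $W_j$. Put $x=\zeta_nD^{-1/2}\xi$ and $x'=\zeta_nD^{-1/2}\xi'$. Their $E_n$-components are liftable by alignment. Then $y(x')\perp V_S+V_j$, and
$$y(x')-y(x)=\zeta_n(I-P_S)D^{1/2}(\xi'-\xi)\in V_S+V_j.$$
Hence $y(x')=(I-P_{S\cup\{j\}})y(x)$.

**Lemma 6.3** *The subspaces (6.2) satisfy (2.2) with $\kappa=\rho^{C}$.*

Proof. All levels are $\tau$-separated with a common $\tau=\rho^{-C}$. Fix any index set $S$ and any $y$, and put $r=\max_{j\in S}\|P_jy\|$. Since $\|B_j\|\le2$, we have $\|B_jy\|\le2r$ for $j\in S$. We shall move $y$ into $V_S^\perp$ by changing each $x_l$ by $O(r/\tau)$.

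Call a level *multiple* if at least two of its indices lie in $S$, and *single* if exactly one does. Consider a multiple level $l$, with two such indices $i,j$ named as in (b). If $l<n$, the ranges of $J_i$ and $J_j$ are orthogonal. Subtracting $B_iy$ from $B_jy$ therefore gives
$$\|Q_iD_i^{1/2}x_l\|,\ \|Q_jD_j^{1/2}x_l\|\le4r,\qquad\|f_{l+1}\|\le6r.$$
For $l=n$, the first two bounds hold directly.

The projection $\Pi$ of (b) annihilates $E_l$, so $\Pi D^{1/2}=\Pi$ for both types. The bound for $i$ gives $\|\Pi x_l\|\le4r$. Let $w$ be the point of $W_j$ nearest to $D_j^{1/2}x_l$. Then $\|\Pi w\|\le8r$, so $\|w\|\le16r/\tau$ and $\|x_l\|\le20r/\tau$.

For every multiple level, set $x_l=0$ and, if $l<n$, set $f_{l+1}=0$. For every single level $l<n$, with index $j$, delete the part of $f_{l+1}$ orthogonal to the range of $J_j$. That part has norm at most $2r$. All constraints of multiple levels now hold. At a single level, $B_jy$ now equals $J_jv$, or $-v$ when $l=n$, where $v\in W_j^\perp$ and $\|v\|=O(r/\tau)$.

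By (a), there is $w\in W_j$ with the same $E_l$-component as $v$ and $\|w\|\le2\|v\|$. Add $v-w$ to $x_l$. This vector is orthogonal to $E_l$, so $Q_jD_j^{1/2}(v-w)=v$, and the constraint of level $l$ now holds. It does not change $f_l$, so it disturbs no other level.

Consequently $\|P_Sy\|^2=\operatorname{dist}(y,V_S^\perp)^2\le Cn\tau^{-2}r^2$. Since $n\le\rho$, the lemma follows.

**Theorem 6.4** *There are absolute constants $c,a,m_0>0$ with the following property. For every $m\ge m_0$ and $\kappa\ge m^a$, there are a $\kappa$-stable decomposition into $m$ subspaces and a section of exact solves whose spectral radius is at least $1-\kappa^{-cm}$. Every sweep of exact solves for the same decomposition satisfies (2.3).*

Proof. Lemmas 6.1 and 6.2 give a product $G$ of operators $I-P_S$ and a vector $y$ with
$$\|y\|^2-\|Gy\|^2=\varepsilon,\qquad\|y-Gy\|\ge1.$$
Retain only the subspaces occurring in $G$. Let $V$ be their sum, with $A=I$, and let $v$ be the projection of $y$ onto $V$. The operator $G$ preserves $V$ and is the identity on $V^\perp$. Hence $\|v\|^2-\|Gv\|^2=\varepsilon$ and $2\|v\|\ge\|v-Gv\|\ge1$. It follows that $\|G|_V\|^2\ge1-4\varepsilon$.

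By Halperin's theorem [5], the powers of $\prod_{j\in S}(I-P_j)$ converge to $I-P_S$. Replacing each factor of $G$ by a sufficiently high power gives a section $T$ with $\|T\|^2\ge1-5\varepsilon$. Following $T$ by the same solves in reverse order gives the section $T^*T$. By (6.1), its spectral radius is at least $1-\rho^{-n/2}$.

We have used at most $C_1n$ subspaces, and by Lemma 6.3 they are $\rho^{C_2}$-stable, where $C_1,C_2$ are absolute. Given $m\ge m_0=2C_1$ and $\kappa$, take $n=\lfloor m/C_1\rfloor$ and $\rho=\kappa^{1/C_2}$. The requirement $\rho\ge C_0n^3$ holds when $\kappa\ge m^a$, for a suitable absolute $a$. Also $\rho^{-n/2}\le\kappa^{-cm}$ with $c=1/(4C_1C_2)$.

To obtain exactly $m$ subspaces, adjoin mutually orthogonal lines orthogonal to $V$, and append one solve on each. This preserves both $\kappa$-stability and the spectral radius. The theorem is proved.

Since $1-\sigma\ge1/(18m\kappa)$, these sections have spectral radius at least $1-(1-\sigma)^{c'm}$ for an absolute $c'>0$. Thus the exponent in Theorem 3.9 of [6] has the correct order in $m$ even under the additional hypothesis (2.2). Our constant $c$ is very small, and we do not know whether the coefficient $1/2$ in Theorem 3.1 is optimal.
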